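\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\SNE}{\mathrm{SNE}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\sPoA}{\mathrm{sPoA}}
\newcommand{\Fmin}{F_{\min}(a^*)}

\begin{document}
\title{How Many Links Must Be Reinforced? Tight Bounds and a Phase Transition in Resource Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner facing communication denial can reinforce some links but cannot predict which of the others will work. We ask how many links must be reinforced so that every network containing them retains a fraction $\rho$ of the full information performance guarantee. We study single-select set cover games with marginal contribution utilities, $n$ agents, and at most $d$ actions per agent, under the two non-degeneracy assumptions of Collins, Hill, and Brown. They showed that fewer than $nd$ links suffice when the planner controls the whole network. For $d\ge5$, large $n$, and $1/4\le\rho\le1$, we determine the worst-case number of reinforced links up to absolute constants. For the strict Price of Anarchy and fixed $d$, it is $\Theta(n)$ for each fixed $\rho<1/2$, it is $\Theta(n^{4/3})$ at $\rho=1/2$, and it is exactly $\binom n2$ for $\rho>1/2$. For the ordinary Price of Anarchy it is $\Theta(\min\{n^2,nd^2/\epsilon^2\})$ at $\rho=1-\epsilon$. Polynomial-time algorithms attain the upper bounds.
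\end{abstract}

\section{Introduction}

Autonomous teams are often deployed where terrain, damage, or jamming decides who can hear whom. A planner can protect a few links in advance, for instance with dedicated relays. Each remaining link may or may not be available during the mission. A useful performance guarantee must hold however those links turn out.

We study this question in resource allocation games, where each agent selects one task in response to the agents it hears. Performance is measured by the \emph{Price of Anarchy} (PoA) \cite{kp}, the welfare of the worst Nash equilibrium divided by the optimal welfare. With full communication it is at least $1/2$ in the games considered here \cite{vetta}.

One line of work treats limited information in sequential greedy optimization \cite{gs,gahm}, including the design of networks under a link budget \cite{gahm}. A second concerns equilibria, in congestion games on knowledge graphs \cite{bffm}, with blind agents \cite{gsmb,sb}, and on arbitrary networks \cite{gbm,singh}. For example, Singh and Brown \cite{singh} show that in set cover games the guarantee of $1/2$ survives when every pair of agents is linked in at least one direction. These results fix a network and take the worst case over games.

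The closest work is that of Collins, Hill, and Brown \cite{chb}, who fit the network to the game. With $n$ agents and at most $d$ actions each, their network has at most $(d-1)n$ links. It does at least as well as full communication in both the PoA and the \emph{strict} PoA (sPoA), which counts only strict equilibria. Its equilibrium also persists when links are added, which makes it a candidate for reinforcement. They observe in a four-agent example, though, that one extra link can create a second, worse equilibrium.

This leaves open how much communication is needed for the \emph{guarantee} to persist. We call a set of reinforced links a \emph{backbone}, and require every network containing it to retain a fraction $\rho$ of the game's own full information guarantee. The requirement resembles the monotone adversaries of semirandom graph problems \cite{fk}. We know of no earlier study of it in these games. In the model and under the assumptions of \cite{chb}, for $d\ge5$ and large $n$, we prove the following worst-case bounds.
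\begin{enumerate}
\item Retaining any fraction above $1/2$ of the sPoA takes exactly $\binom n2$ links. This holds already for a game in which the network of \cite{chb} has at most $4n$ links (Theorem~\ref{thm:strict}).
\item Retaining a fraction $1/2-\epsilon$ of the sPoA, for $0\le\epsilon\le1/4$, takes $\Theta(\min\{n^2,(nd)^{4/3},nd^2/\sqrt\epsilon\})$ links (Theorem~\ref{thm:strict}).
\item Retaining a fraction $1-\epsilon$ of the PoA, for $0\le\epsilon\le3/4$, takes $\Theta(\min\{n^2,nd^2/\epsilon^2\})$ links (Theorem~\ref{thm:weak}).
\end{enumerate}
The lower bounds apply to every backbone, even one chosen with complete knowledge of the game and unlimited computation. Proofs are collected in the appendix.

\section{Model}

We use the model of \cite{chb}. There are agents $N=\{1,\dots,n\}$ and a finite set $R$ of resources with values $v_r>0$. Agent $i$ selects one resource $a_i$ from a nonempty action set $A_i\subseteq R$. A profile $a$ covers $R(a)=\{a_1,\dots,a_n\}$ and has welfare
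\[
W(a)=\sum_{r\in R(a)}v_r .
\]
Let $W^*=\max_aW(a)$. A profile is \emph{informed} if no two agents share a resource.

A network is a set of directed links $(j,i)$ with $j\ne i$. Such a link means that $i$ \emph{hears} $j$, and we say that it \emph{joins} $i$ and $j$. The marginal contribution utility is
\[
U_i(a)=\begin{cases}0&\text{if $i$ hears some $j$ with $a_j=a_i$,}\\ v_{a_i}&\text{otherwise.}\end{cases}
\]
We write $\bar g$ for the game on the complete network and $G(\bar g)$ for the games that differ from $\bar g$ at most in their network. The subset whose network contains a link set $F$ is $G(\bar g,F)$.

A profile is a Nash equilibrium (NE) if no agent gains by changing its action. It is a strict Nash equilibrium (SNE) if every such change is a loss. When these equilibria exist,
\[
\PoA(g)=\min_{a\in\NE(g)}\frac{W(a)}{W^*},\quad
\sPoA(g)=\min_{a\in\SNE(g)}\frac{W(a)}{W^*}.
\]
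All games in this paper satisfy the two assumptions of \cite{chb}:
\begin{itemize}
\item \textbf{A1:} Some profile is informed.
\item \textbf{A2:} Within each action set, the values are distinct.
\end{itemize}
Let $\bar G(n,d)$ be the class of such full information games with $n$ agents and $|A_i|\le d$ for all $i$.

For $a^*\in\SNE(\bar g)$, the minimal network of \cite{chb} is
\[
\Fmin=\{(j,i): a_j^*\in A_i,\ v_{a_j^*}>v_{a_i^*}\}.
\]
Since $a^*$ is informed, it has at most $(d-1)n$ links. By \cite[Thm.~3.3]{chb}, $a^*$ is the only NE on this network, and
\begin{equation}\label{eq:persist}
a^*\in\SNE(g)\quad\text{for every }g\in G(\bar g,\Fmin).
\end{equation}

\section{The Size of a Robust Backbone}

Property \eqref{eq:persist} protects one equilibrium. The following definition controls all of them.

\begin{definition}[Robust Backbone]
A link set $F$ is \emph{$\rho$-robust for the PoA} of $\bar g$ if every $g\in G(\bar g,F)$ has an SNE and satisfies $\PoA(g)\ge\rho\,\PoA(\bar g)$. It is \emph{$\rho$-robust for the sPoA} if the same holds with $\sPoA$ on both sides.
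\end{definition}

Let $L(n,d,\rho)$ be the least number such that every game in $\bar G(n,d)$ has a backbone of at most that many links that is $\rho$-robust for the PoA. Define $L_s(n,d,\rho)$ likewise for the sPoA. Both are nondecreasing in $\rho\in(0,1]$, and the complete network shows that both are less than $n^2$.

Below, $n_0$ is a sufficiently large absolute constant. All constants in asymptotic notation are absolute, and $1/0=\infty$.

\begin{theorem}\label{thm:strict}
Let $d\ge5$.
\begin{enumerate}
\item If $n\ge3$ and $1/2<\rho\le1$, then $L_s(n,d,\rho)=\binom n2$.
\item If $n\ge n_0$ and $0\le\epsilon\le1/4$, then
\[
L_s(n,d,\tfrac12-\epsilon)=\Theta\Big(\min\Big\{n^2,(nd)^{4/3},\frac{nd^2}{\sqrt\epsilon}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

Thus the sPoA guarantee of \cite{chb} cannot in general be extended to all larger networks without joining every pair of agents. For fixed $d$, the cost rises from order $n$ to order $n^{4/3}$ as $\epsilon$ falls to $n^{-2/3}$. It stays at that order up to and including $\rho=1/2$, and then jumps to $\binom n2$.

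For the ordinary PoA, the benchmark is the worst of all full information equilibria, and there is no threshold at $1/2$.

\begin{theorem}\label{thm:weak}
If $d\ge5$, $n\ge n_0$, and $0\le\epsilon\le3/4$, then
\[
L(n,d,1-\epsilon)=\Theta\Big(\min\Big\{n^2,\frac{nd^2}{\epsilon^2}\Big\}\Big).
\]
\end{theorem}

For fixed $d$ and $\epsilon>0$, a linear number of links is therefore enough, however widely the values vary. The dependence on $d$ is quadratic, whereas it is linear for $\Fmin$. The two theorems follow from the propositions of the next two sections.

\section{Computing a Robust Backbone}

We first describe the profiles that unreinforced links can turn into equilibria.

\begin{definition}[Saturated Profile]
A profile $a$ is \emph{saturated} if, for each agent $i$, every $r\in A_i$ with $v_r>v_{a_i}$ lies in $R(a)$.
\end{definition}

\begin{lemma}\label{lem:sat}
Let $\bar g\in\bar G(n,d)$ and $g\in G(\bar g)$.
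\begin{enumerate}
\item If $a\in\NE(g)$ and $r\in A_i\setminus R(a)$, then $U_i(a)=v_{a_i}\ge v_r$. In particular, $a$ is saturated.
\item In an SNE of $g$, each agent with zero utility has only one action, and no two such agents share a resource. In particular, every SNE of $\bar g$ is informed.
\item If $a$ is saturated and no link of $F$ joins two agents that share a resource, then $a$ is an SNE of some game in $G(\bar g,F)$. If $a$ is saturated and informed, then $a\in\SNE(\bar g)$.
\item If $a$ is saturated, then $R(a)\subseteq R(b)$ for some $b\in\SNE(\bar g)$. Every optimal profile is an SNE of $\bar g$.
\end{enumerate}
\end{lemma}

Parts 2--4 adapt arguments from \cite[Thms.~3.2 and 5.1]{chb}. They give the upper bound above the threshold.

\begin{proposition}\label{up:all}
Every game in $\bar G(n,d)$ has a backbone of $\binom n2$ links that is $1$-robust for the sPoA.
\end{proposition}

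The sparse backbones share one component. Take an ordered set $X\subseteq N$ and an integer $K\ge1$. For each resource $r$, list in order the agents $i\in X$ with $r\in A_i$. In the \emph{band network} $B(X,K)$, an agent in position $p<K$ of a list hears everyone else in that list. An agent in position $p\ge K$ hears its $K-1$ immediate predecessors. The lists have total length at most $d|X|$, so
\begin{equation}\label{eq:band}
|B(X,K)|\le\min\{|X|^2,\ 2(K-1)d|X|\}.
\end{equation}
Call $i\in X$ \emph{misled} if $U_i(a)>0$ although $i$ shares its resource with another agent of $X$. Let $Z_X(a)$ be the set of misled agents. For weights $w_i$, write $w(S)=\sum_{i\in S}w_i$.

\begin{lemma}\label{lem:band}
Suppose that the network contains $B(X,K)$, and let the weights $w_i\ge0$ be nonincreasing along $X$. Then every profile $a$ satisfies
\[
w(Z_X(a))\le\frac dK\,w(X).
\]
If $K>|X|$, then $Z_X(a)$ is empty.
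\end{lemma}

Algorithm~\ref{alg:strict} uses two bands. A band on all agents limits how many more resources a full information SNE can cover. A second band, on the $M$ agents with the most valuable optimal assignments, secures enough valuable resources to outweigh them. At $\epsilon=0$ the two bands cost $O(n^2d^2/M)$ and $O(M^2)$ links. Balancing these costs gives the exponent $4/3$.

\begin{algorithm}
\caption{Backbone for the sPoA}\label{alg:strict}
\KwData{$\bar g\in\bar G(n,d)$ with $d\le\sqrt n$, and $0\le\epsilon\le1/4$}
Find an optimal profile $a^*$\;
Number the agents so that $v_{a^*_1}\ge\dots\ge v_{a^*_n}$\;
$\mu\gets\max\{(nd)^{2/3},n\sqrt\epsilon\}$ and $M\gets\lceil\mu\rceil$\;
$X\gets\{1,\dots,M\}$ and $K_1\gets\lceil4dn/M\rceil$\;
$K_2\gets\lceil d/\epsilon\rceil$ if $\epsilon>0$, otherwise $K_2\gets M+1$\;
\Return $\Fmin\cup B(N,K_1)\cup B(X,K_2)$\;
\end{algorithm}

\begin{proposition}\label{up:strict}
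For $d\le\sqrt n$ and $0\le\epsilon\le1/4$, the output of Algorithm~\ref{alg:strict} is $(\frac12-\epsilon)$-robust for the sPoA and has at most $13\min\{(nd)^{4/3},nd^2/\sqrt\epsilon\}$ links.
\end{proposition}

Algorithm~\ref{alg:weak} lets each resource claim a team of up to $k$ agents. If a resource with a full team is uncovered at an equilibrium, then all $k$ members hold something better, and the loss can be spread among them.

\begin{algorithm}
\caption{Backbone for the PoA}\label{alg:weak}
\KwData{$\bar g\in\bar G(n,d)$ and $0<\epsilon<1$}
Find an optimal profile $a^*$\;
$k\gets\lceil4/\epsilon\rceil$, $K\gets\lceil8dk/\epsilon\rceil$, and $w_i\gets0$ for all $i$\;
\For{$r\in R$ in nonincreasing order of value}{
$T_r\gets$ any $k$ agents with $r\in A_i$ and $w_i=0$, or all such agents if there are fewer than $k$\;
$w_i\gets v_r$ for each $i\in T_r$\;}
Order $N$ by nonincreasing $w_i$\;
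\Return $\Fmin\cup B(N,K)$\;
\end{algorithm}

\begin{proposition}\label{up:weak}
For $0<\epsilon<1$, the output of Algorithm~\ref{alg:weak} is $(1-\epsilon)$-robust for the PoA and has at most $81nd^2/\epsilon^2$ links.
\end{proposition}

An optimal profile is a maximum weight bipartite matching, so both algorithms run in polynomial time.

\section{Constructing Games that Need Many Links}

By Lemma~\ref{lem:sat}, a backbone fails if there is a poor saturated profile in which only unjoined agents share resources. Each lower bound exhibits such a profile. The bounds therefore remain valid if a backbone is not required to ensure that equilibria exist.

Above the threshold, a single shared resource can halve the welfare, whichever two agents share it.

\begin{proposition}\label{low:all}
For $n\ge3$ and $1/2<\rho\le1$, there is a game in $\bar G(n,5)$ in which every backbone that is $\rho$-robust for the sPoA joins every pair of agents.
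\end{proposition}

The other constructions need many agents to share resources at once. We group agents into blocks and give each block a list of common resources, called \emph{hubs}. Two lists overlap in at most one hub, so a single link prevents little. The lists are lines of an affine plane, a device used by Kratochv\'il, Tuza, and Voigt \cite{ktv} for list coloring with separation.

\begin{lemma}\label{lem:hub}
Let $\ell,s\ge1$ and $m\ge\ell^2$ be integers, and take $m$ disjoint blocks of $s$ agents. One can give each block a list of $\ell$ hubs, from a set of $h\le2\ell\sqrt m$ hubs, with the following property. For every link set $F$, all but at most $|F|/(s\ell)^2$ blocks can each send one agent, its \emph{delegate}, to a hub on its list, so that no link of $F$ joins two delegates on the same hub.
\end{lemma}

Hubs alone show that any fixed positive fraction has a cost quadratic in $d$, up to $d=\sqrt n$.

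\begin{proposition}\label{low:any}
If $0<\rho\le1$, $d\ge2$, and $n\ge108/\rho^2$, then $L(n,d,\rho)$ and $L_s(n,d,\rho)$ are both $\Omega(\min\{\rho^3n^2,\rho nd^2\})$.
\end{proposition}

Near $\rho=1/2$, sharing among agents of negligible value must be able to affect the valuable resources, wherever that sharing occurs. The next lemma provides the connection. It is a robustly matchable bipartite graph of the kind used by Montgomery \cite{mont}. We derive it from superconcentrators \cite{val,pip} by the usual translation of disjoint paths into matchings \cite{ip}.

\begin{lemma}\label{lem:pool}
There is an absolute constant $C_0$ such that, for all integers $1\le c\le\tau$, there is a \emph{pool} of agents and resources with these properties.
\begin{enumerate}
\item It has at most $C_0\tau$ agents, each with at most three actions, all of which are pool resources.
\item It has exactly $c$ more resources than agents, and $\tau$ of the resources are designated \emph{terminals}.
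\item For any set $I$ of at most $c$ terminals, its agents can select distinct resources outside $I$.
\end{enumerate}
\end{lemma}

We use the pool to connect a valuable group of agents to a crowd of negligible value. A robust backbone must then be dense on one of the two, which mirrors the two bands of Algorithm~\ref{alg:strict}.

\begin{proposition}\label{low:strict}
If $d\ge5$, $n\ge n_0$, and $0\le\epsilon\le1/16$, then $L_s(n,d,\frac12-\epsilon)=\Omega(\min\{n^2,(nd)^{4/3},nd^2/\sqrt\epsilon\})$.
\end{proposition}

For the PoA we build blocks of $k^2$ agents with $2k-1$ valuable resources. Sending any one agent to a hub can leave one of these resources uncovered. A $1/k^2$ fraction of the agents thus causes a loss of order $1/k$, which explains the factor $1/\epsilon^2$.

\begin{proposition}\label{low:weak}
If $d\ge5$, $n\ge n_0$, and $0\le\epsilon\le1/8$, then $L(n,d,1-\epsilon)=\Omega(\min\{n^2,nd^2/\epsilon^2\})$.
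\end{proposition}

\section{Examples}

Consider the standard worst-case game for blind agents \cite{gsmb,sb}. It has $A_i=\{x,y_i\}$, with $v_x=1+\delta$ and $v_{y_i}=1$. Every full information equilibrium has exactly one agent on $x$ and is optimal. If that agent is agent~1, then $\Fmin$ consists of the links from agent~1 to all others.

Now add the single link $(2,1)$, and put agent~1 on $y_1$ and everyone else on $x$. Agent~1 hears that $x$ is taken, while the others hear only agent~1. This profile is an SNE. One unplanned link has lowered the sPoA from $1$ to at most $(2+\delta)/(n+\delta)$.

This game is nevertheless cheap to protect. In any equilibrium, $x$ is covered and no link joins two agents on $x$. Add to $\Fmin$ a partition of the agents into cliques of size $\lceil1/\epsilon\rceil$, with at most one smaller clique. Then at most $\epsilon n+1$ agents can be on $x$, so $O(n/\epsilon)$ links retain a fraction $1-\epsilon$ in both metrics. The standard example therefore shows neither the threshold of Theorem~\ref{thm:strict} nor the rate of Theorem~\ref{thm:weak}.

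\section{Conclusion}

We determined, up to constants, how many links must be reinforced in the worst case when the remaining links are arbitrary. With bounded action sets, linearly many links retain any fixed fraction below one of the PoA. For the sPoA this is true only below one half. Our matching lower bounds assume $d\ge5$ and $\rho\ge1/4$. The cases $2\le d\le4$, the sharp dependence on $\rho$ as $\rho\to0$, and other utility designs remain open.

\appendices
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:sat}}
1) Moving to $r$ would give agent $i$ the utility $v_r>0$. Hence $U_i(a)\ge v_r$, and a positive utility equals $v_{a_i}$.

2) Utilities are nonnegative, so an agent with zero utility cannot lose by moving. In an SNE it therefore has only one action. Two such agents on the same resource would contradict A1. In $\bar g$, all agents that share a resource have zero utility.

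3) Take the network of all links between agents with different actions. It contains $F$, and it is complete if $a$ is informed. Agent $i$ receives $v_{a_i}>0$. Each more valuable resource in $A_i$ is held by an agent that $i$ hears, and so yields zero. Every other alternative has smaller value by A2.

4) Fix an informed profile $a^\circ$. Among the saturated profiles $b$ with $R(b)\supseteq R(a)$, choose one that maximizes $|R(b)|$ and, subject to that, the number of agents agreeing with $a^\circ$. Suppose that two agents share a resource in $b$. One of them, say $i$, has $b_i\ne a_i^\circ$, and moving $i$ uncovers nothing. If $A_i\not\subseteq R(b)$, move $i$ to its most valuable uncovered resource. Otherwise move $i$ to $a^\circ_i$. Either move preserves saturation and contradicts the choice of $b$. So $b$ is informed, and $b\in\SNE(\bar g)$ by part~3.

An optimal profile $a^*$ is saturated, because moving an agent to a more valuable uncovered resource raises the welfare. Take $b\in\SNE(\bar g)$ with $R(b)\supseteq R(a^*)$. Optimality forces $R(b)=R(a^*)$, so $a^*$ is informed and part~3 applies. \qed

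\subsection*{Proof of Proposition~\ref{up:all}}
Fix an optimal $a^*$. Place the agents with only one action first, followed by the rest in nonincreasing order of $v_{a_i^*}$. Let each agent hear all earlier ones. This backbone has $\binom n2$ links and contains $\Fmin$, so every network containing it has an SNE by \eqref{eq:persist}.

Let $a$ be any such SNE. If two agents share a resource, the later one has zero utility and hence only one action. By the ordering, so does the earlier one, which contradicts A1. Thus $a$ is informed and saturated, and $a\in\SNE(\bar g)$. \qed

\subsection*{Proof of Lemma~\ref{lem:band}}
Fix $r$, and let $p_1<p_2<\cdots$ be the positions in its list of the misled agents that select $r$. A misled agent hears nobody on its resource. An agent in a position below $K$ hears the entire list, so $p_1\ge K$. This proves the last claim. The links from predecessors give $p_{j+1}\ge p_j+K$.

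The windows of $K$ consecutive positions ending at $p_1,p_2,\dots$ are therefore disjoint. Each misled agent has the least weight in its window. So the misled agents on $r$ carry at most $1/K$ of the weight of the list. Summing over $r$ finishes the proof, since each agent is in at most $d$ lists. \qed

\subsection*{Proof of Proposition~\ref{up:strict}}
\emph{Size.} We have $1\le\mu\le n$ and $\mu\le M\le\min\{n,2\mu\}$. Put
\[
\Lambda=n^2d^2/\mu=\min\{(nd)^{4/3},nd^2/\sqrt\epsilon\}.
\]
Then $|\Fmin|\le nd\le\Lambda$, and \eqref{eq:band} gives $|B(N,K_1)|\le8\Lambda$. If $\mu=(nd)^{2/3}$, then $|B(X,K_2)|\le4\mu^2=4\Lambda$. Otherwise $\mu=n\sqrt\epsilon$, and $|B(X,K_2)|\le4d^2\mu/\epsilon=4\Lambda$.

\emph{Robustness.} Let $g$ have a network containing the output. It has an SNE by \eqref{eq:persist}. Let $a$ be any SNE of $g$. By Lemma~\ref{lem:sat}(2), a resource held by $j\ge2$ agents carries at least $j-1$ agents of $Z_N(a)$. Lemma~\ref{lem:band} with unit weights gives
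\begin{equation}\label{eq:waste}
n-|R(a)|\le|Z_N(a)|\le dn/K_1\le M/4.
\end{equation}
By Lemma~\ref{lem:sat}, choose $b\in\SNE(\bar g)$ with $R(b)\supseteq R(a)$. For a profile $e$ and $t>0$, let $n_e(t)$ count the resources of value at least $t$ in $R(e)$. Since $W(e)=\int_0^\infty n_e(t)\,dt$, it suffices to prove $n_a(t)\ge(\frac12-\epsilon)n_b(t)$ for each $t$.

First, $n_b(t)\le n_{a^*}(t)$. Indeed, the sets of resources that can be assigned to distinct agents form a matroid \cite{ef}, of which $R(a^*)$ and $R(b)$ are bases. If the inequality failed, we could augment the part of $R(a^*)$ of value at least $t$ by an element of $R(b)$ of value at least $t$. Completing it to a basis from $R(a^*)$ would then give a heavier basis.

Next let $p=\min\{n_{a^*}(t),M\}$, so that $v_{a_i^*}\ge t$ for all $i\le p$. At most $n_a(t)$ of these $p$ agents have $a^*_i\in R(a)$. Each of the others has $U_i(a)=v_{a_i}\ge t$ by Lemma~\ref{lem:sat}(1). At most $\epsilon p$ of them lie in $Z_X(a)$, by Lemma~\ref{lem:band} with weight one on $\{1,\dots,p\}$ and zero elsewhere. Those that remain hold distinct resources of value at least $t$, so there are at most $n_a(t)$ of them. Hence
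\[
2n_a(t)\ge(1-\epsilon)p.
\]
If $n_{a^*}(t)\le M$, then $p\ge n_b(t)$ and we are done. Otherwise $p=M$, so $n_a(t)\ge M/4$, and \eqref{eq:waste} gives
\[
n_b(t)\le n_a(t)+n-|R(a)|\le2n_a(t).
\]
This completes the proof. \qed

\subsection*{Proof of Proposition~\ref{up:weak}}
\emph{Size.} Since $k\le5/\epsilon$, \eqref{eq:band} bounds the number of links by $nd+16nd^2k/\epsilon\le81nd^2/\epsilon^2$.

\emph{Robustness.} Let $g$ have a network containing the output. It has an SNE by \eqref{eq:persist}. Take any $a\in\NE(g)$ and put $Z=Z_N(a)$. The teams $T_r$ are disjoint, so all resources with nonempty teams can be covered at once. Thus $w(N)\le kW^*$, and Lemma~\ref{lem:band} gives
\[
w(Z)\le dkW^*/K\le\epsilon W^*/8.
\]

Starting from $a$, repeat the following step while possible. Choose an agent that shares its resource and has an uncovered resource in its action set, and move it to its most valuable uncovered resource. Each step enlarges the covered set and preserves saturation. Nobody joins an occupied resource, so each agent moves at most once. Each mover shared its resource in $a$ and had an uncovered alternative there, so it lies in $Z$ by Lemma~\ref{lem:sat}(1).

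The final profile $b$ is saturated, and an agent that still shares has all of its actions covered by others. Hence $b\in\NE(\bar g)$. If $a_i^*\notin R(b)$, then agent $i$ is alone in $b$ on a resource of value at least $v_{a^*_i}$. This gives the standard bound $W^*\le2W(b)$.

Split $R(b)\setminus R(a)$ into the set $R_1$ of resources with $|T_r|<k$ and the set $R_2$ of those with $|T_r|=k$. If $r\in R_1$, every agent with $r\in A_i$ has $w_i\ge v_r$, including the one that moved to $r$. So $\sum_{r\in R_1}v_r\le w(Z)$.

If $r\in R_2$, each $i\in T_r$ has $U_i(a)=v_{a_i}\ge v_r=w_i$. Such an agent is either alone on its resource in $a$ or belongs to $Z$. As the teams are disjoint, $k\sum_{r\in R_2}v_r\le W(a)+w(Z)$. Therefore
\[
W(b)-W(a)\le2w(Z)+\frac{W^*}k\le\frac{\epsilon W^*}2\le\epsilon W(b),
\]
and $W(a)\ge(1-\epsilon)W(b)$ as required. \qed

\subsection*{Conventions for the Lower Bounds}
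Every resource below is either \emph{large}, with value in $(1,1+\delta)$, or \emph{small}, with value in $(0,\delta)$. All values are distinct, so A2 holds. Their order is arbitrary except as stated. Equilibria and saturation depend only on this order.

Let $\lambda(a)$ count the large resources in $R(a)$. There are finitely many profiles, so for the target fraction $\rho$ we can fix $\delta$ such that $\lambda(a)<\rho\lambda(b)$ implies $W(a)<\rho W(b)$ for all $a,b$. By Lemma~\ref{lem:sat}(3), $F$ is then not $\rho$-robust if some saturated profile $a$ satisfies both of the following:
\begin{itemize}
\item no link of $F$ joins two agents that share a resource;
\item $\lambda(a)<\rho\lambda(b)$ for every NE $b$ of $\bar g$ (every SNE, in the case of the sPoA).
\end{itemize}

A resource is \emph{private} if it lies in only one action set. A game with fewer than $n$ agents is padded with agents whose only action is a small private resource, which affects none of the arguments. Resources with out-of-range indices are omitted from action sets.

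Agents $1,\dots,s$ form a \emph{path} on resources $x_1,\dots,x_{s-1}$ if agent $j$ can select $x_{j-1}$ and $x_j$. When any one agent is removed, the others can \emph{fill the path}: each agent $j$ before it selects $x_j$, and each agent $j$ after it selects $x_{j-1}$. This covers each $x_j$ exactly once.

\subsection*{Proof of Proposition~\ref{low:all}}
Label the agents $0,\dots,n-1$. There are large resources $x,y$ with $v_x>v_y$, and small resources $z,u_1,\dots,u_{n-3}$. Let
\[
A_0=\{x,y\},\qquad A_i=\{x,z,u_{i-2},u_{i-1},u_i\}\quad(i\ge1).
\]
Any $n-3$ of the agents $1,\dots,n-1$ can cover all the $u_p$, because the $p$th smallest of them has index $p$, $p+1$, or $p+2$. Putting the other two on $x$ and $z$, and agent~0 on $y$, verifies A1. There are exactly $n$ resources, so every $b\in\SNE(\bar g)$ covers them all and has $\lambda(b)=2$.

Suppose that $F$ does not join agents $i<j$. If $i\ge1$, put both on $z$ and agent~0 on $x$. If $i=0$, put both on $x$ and any third agent on $z$. In either case, let the remaining $n-3$ agents cover the $u_p$. Only $y$ is uncovered, and agent~0 is on the better resource $x$, so this profile $a$ is saturated. Only $i$ and $j$ share, and $\lambda(a)=1<2\rho$. \qed

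\subsection*{Proof of Lemma~\ref{lem:hub}}
Let $q$ be a power of two with $\sqrt m<q\le2\sqrt m$. Choose $D\subseteq\mathbb F_q$ with $|D|=\ell$, and let the hubs be $D\times\mathbb F_q$. Give the blocks distinct pairs $(\alpha,\beta)\in\mathbb F_q^2$ and the lists $\{(\xi,\alpha\xi+\beta):\xi\in D\}$. Two lists have at most one hub in common.

In each block choose an agent and a hub on its list, uniformly and independently. Call a link violated if both of its ends are chosen and are sent to the same hub. Only links between different blocks can be violated, each with probability at most $1/(s\ell)^2$. So some outcome violates at most $|F|/(s\ell)^2$ links. For each violated link, discard the choice of one of its two blocks. \qed

\smallskip
We will use the following case twice. If
\begin{equation}\label{eq:hub}
m\ge256\ell^2\quad\text{and}\quad|F|\le ms^2\ell^2/4,
\end{equation}
then $h\le m/8$ and at least $3m/4$ blocks have delegates.

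\subsection*{Proof of Proposition~\ref{low:any}}
Let $m=\lfloor n/2\rfloor\ge n/3$ and $\ell=\min\{d-1,\lfloor\rho\sqrt m/6\rfloor\}\ge1$. Apply Lemma~\ref{lem:hub} with $s=1$, which gives $h\le\rho m/3$. Each block agent can select a hub on its list or a large private resource. Each hub has one further agent, its \emph{keeper}, which can select that hub or a small private resource. The hubs are large and are the most valuable resources. There are $m+h\le n$ agents, and the private resources give A1.

In any $b\in\NE(\bar g)$, every block agent is alone on a large resource, so $\lambda(b)\ge m$.

Suppose that $|F|\le\rho m\ell^2/3$. Send the delegates to their hubs, cover each remaining hub by its keeper, and put everyone else on a private resource. All hubs are covered, so this profile $a$ is saturated. Only delegates share, and
\[
\lambda(a)\le h+|F|/\ell^2\le2\rho m/3<\rho\lambda(b).
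\]
In both metrics, a robust backbone thus has more than $\rho m\ell^2/3=\Omega(\min\{\rho^3n^2,\rho nd^2\})$ links. \qed

\subsection*{Proof of Lemma~\ref{lem:pool}}
We use the following theorem \cite{val,pip}. For every $\tau$ there is a directed acyclic graph with $\tau$ inputs, $\tau$ outputs, and $O(\tau)$ vertices and edges, in which any set of inputs can be connected to any equally large set of outputs by vertex-disjoint paths. Replacing the outgoing edges of each vertex by a binary tree preserves these properties and makes every out-degree at most two.

Let the vertices be the resources and the inputs be the terminals. Fix a set $O$ of $c$ outputs. For each vertex $u\notin O$, create an agent that can select $u$ or an out-neighbor of $u$. This gives parts 1 and 2.

Given $I$, take disjoint paths from $I$ to $|I|$ vertices of $O$, and stop each at its first vertex in $O$. The agent of each nonfinal path vertex selects the next vertex on that path. Every other agent selects its own vertex. These choices are distinct and avoid $I$. \qed

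\subsection*{Proof of Proposition~\ref{low:strict}}
\emph{The game.} Take positive integers $\ell,s,s',m$ with
\begin{equation}\label{eq:param}
\ell\le d-4,\qquad s\le1/(16\epsilon),\qquad m\ge256\ell^2,
\end{equation}
and put $m'=2ms$ and $c=m's'$. There are four kinds of agents.
\begin{itemize}
\item \emph{Main agents} form $m$ blocks of size $s$, with lists from Lemma~\ref{lem:hub} on $h\le m/8$ large hubs. Each block has its own large resources $x_1,\dots,x_{s-1}$ and $y_1,\dots,y_s$. Its $j$th agent can select a hub on the list, $x_{j-1}$, $x_j$, or $y_j$.
\item \emph{Crowd agents} form $m'$ blocks of size $s'$, with lists from Lemma~\ref{lem:hub} on $h'\le m'/8$ new, small hubs. Each can select a hub on its list or its terminal.
\item There is one \emph{keeper} for every hub and every $x$-resource. It can select that resource, called its target, or its terminal. The number of keepers is $\kappa=m(s-1)+h+h'\le5m'/8$.
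\item \emph{Pool agents} come from Lemma~\ref{lem:pool} with $\tau=c+\kappa\le2c$. Each crowd agent and each keeper is given a different terminal. All pool resources are small.
\end{itemize}
In decreasing order of value, the resource classes are the large hubs, the $x$-resources, the $y$-resources, the small hubs, and the pool resources. Every action set has size at most $d$, and there are at most $(3+2C_0)c$ agents.

\emph{Full information.} Put the main agents on their $y$-resources, the keepers on their targets, and the $c$ crowd agents on their terminals. By Lemma~\ref{lem:pool}, the pool agents can cover exactly the remaining pool resources. This profile is informed and covers everything. So A1 holds, and there are as many resources as agents. Every $b\in\SNE(\bar g)$ therefore covers all resources, and
\[
\lambda(b)=Q:=m(2s-1)+h\le2ms.
\]

\emph{A poor equilibrium.} Suppose that
\begin{equation}\label{eq:few}
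|F|\le\tfrac14\min\{ms^2\ell^2,\ m's'^2\ell^2\}.
\end{equation}
By \eqref{eq:hub}, at least $3m/4$ main blocks and at least $3m'/4$ crowd blocks have delegates. Define $a$ in four steps.
\begin{enumerate}
\item Send all delegates to their hubs. In each main block without a delegate, put agent $s$ on $y_s$.
\item In every main block, let the other $s-1$ agents fill the path. Put the remaining crowd agents on their terminals.
\item Put each keeper on its target if the target is still uncovered, and on its terminal otherwise.
\item At most $c-3m'/4+\kappa\le c$ terminals are now occupied. Assign the pool agents to distinct unoccupied resources, choosing an assignment of maximum total value.
\end{enumerate}
All hubs and $x$-resources are covered. Every agent outside the pool has just one action that is not of these two types, and it is that agent's least valuable action. No pool agent has a better uncovered action, by the maximality in step~4. Hence $a$ is saturated, and only delegates share. Moreover,
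\[
\lambda(a)\le m(s-1)+h+\frac m4\le\frac Q2-\frac{3m}{16}<\Big(\frac12-\frac1{16s}\Big)Q.
\]
Since $\epsilon\le1/(16s)$, no $F$ satisfying \eqref{eq:few} is $(\frac12-\epsilon)$-robust for the sPoA.

\emph{Parameters.} Let $\nu=n/(2048(3+2C_0))$, which is at least one for $n\ge n_0$. Set
\[
\ell=\min\{d-4,\lfloor\sqrt\nu\rfloor\},\qquad
\mu=\max\{(\nu\ell)^{2/3},\nu\sqrt\epsilon\}.
\]
Since $\ell^2\le\nu$, we have $\ell^2\le\mu\le\nu$. Now set
\[
s=\Big\lfloor\min\Big\{\frac\mu{\ell^2},\frac1{16\epsilon}\Big\}\Big\rfloor,\quad
m=256\Big\lceil\frac\mu s\Big\rceil,\quad
s'=\Big\lceil\frac\nu\mu\Big\rceil.
\]
Then $1\le s\le\mu$ and \eqref{eq:param} holds. Also $256\mu\le ms\le512\mu$ and $s'\le2\nu/\mu$. So $c\le2048\nu$, and the game has at most $n$ agents.

The second term in \eqref{eq:few} satisfies $m's'^2\ell^2\ge\nu^2\ell^2/\mu$. For the first, $s$ is at least half of the minimum that defines it, so
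\[
ms^2\ell^2\ge256\mu s\ell^2\ge8\min\Big\{\mu^2,\frac{\mu\ell^2}\epsilon\Big\}\ge\frac{\nu^2\ell^2}\mu.
\]
The last step uses $\mu^3\ge\nu^2\ell^2$ and $\mu^2\ge\nu^2\epsilon$. Every robust backbone therefore has more than
\[
\frac{\nu^2\ell^2}{4\mu}=\frac14\min\Big\{(\nu\ell)^{4/3},\frac{\nu\ell^2}{\sqrt\epsilon}\Big\}
\]
links. Here $\nu=\Omega(n)$. If $d\le\sqrt n$, then $\ell=\Omega(d)$ and the claim follows. Otherwise $\ell=\Omega(\sqrt n)$ and the bound is $\Omega(n^2)$. \qed

\subsection*{Proof of Proposition~\ref{low:weak}}
\emph{The game.} Take $n_0\ge4096$, and set $\ell=\min\{d-4,\lfloor\sqrt n/64\rfloor\}$ and
\[
k=\Big\lfloor\min\Big\{\frac1{4\epsilon},\frac{\sqrt n}{32\ell}\Big\}\Big\rfloor,\qquad
m=\Big\lfloor\frac n{2k^2}\Big\rfloor.
\]
Then $\ell\ge1$, $k\ge2$, and $m\ge512\ell^2$. Take $m$ blocks of $s=k^2$ agents, with lists from Lemma~\ref{lem:hub} on $h\le m/8$ large hubs.

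Each block has its own large resources $x_1,\dots,x_{k-1}$ and $y_1,\dots,y_k$. Its agents are labeled $(t,j)$ with $1\le t,j\le k$, and those with the same $t$ form a \emph{row}. Agent $(t,j)$ can select a hub on the list, $x_{j-1}$, $x_j$, $y_t$, or a small private resource. Each row is thus a path on the same $x$-resources. Each hub has a keeper, which can select that hub or a small private resource. Hubs are more valuable than $x$-resources, which are more valuable than $y$-resources.

There are $mk^2+h\le n$ agents, each with at most $\ell+4\le d$ actions, and the private resources give A1. The number of large resources is $Q=m(2k-1)+h<2mk$.

\emph{Full information.} Let $b\in\NE(\bar g)$. The private resources force all utilities to be positive, so $b$ is informed. Saturation at the keepers shows that every hub is covered.

If $y_t$ is uncovered in some block, the $k$ agents of row $t$ hold distinct better resources. The block has only $k-1$ $x$-resources, so one of these agents is on a hub. If $x_j$ is uncovered, the $k\ge2$ agents $(1,j),\dots,(k,j)$ hold distinct better resources. At most one holds $x_{j-1}$, so again one is on a hub. Charge the uncovered resource to that agent. Agent $(t,j)$ is charged only for $y_t$ and $x_j$, and at most $h$ agents are on hubs. Hence
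\[
\lambda(b)\ge Q-2h\ge Q-m/4.
\]

\emph{A poor equilibrium.} Suppose that $|F|\le mk^4\ell^2/4$. By \eqref{eq:hub}, at least $3m/4$ blocks have delegates. Define $a$ as follows.
\begin{enumerate}
\item In a block with a delegate, send the delegate to its hub and let the rest of its row fill the path.
\item In a block without one, put agent $(1,k)$ on $y_1$ and let the rest of row~1 fill the path.
\item In every other row $t$, put one agent on $y_t$ and the rest on their private resources.
\item Put each keeper on its hub if that hub is still uncovered, and on its private resource otherwise.
\end{enumerate}
The uncovered large resources are exactly the $y_t$ of the delegates' rows. All agents in those rows hold hubs or $x$-resources. Since each private resource is its owner's least valuable action, $a$ is saturated. Only delegates share, and for every $b\in\NE(\bar g)$,
\[
\lambda(a)\le Q-\frac{3m}4\le\lambda(b)-\frac m2<\Big(1-\frac1{4k}\Big)\lambda(b).
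\]
Since $\epsilon\le1/(4k)$, every backbone that is $(1-\epsilon)$-robust for the PoA has more than $mk^4\ell^2/4=\Omega(nk^2\ell^2)$ links. Finally, $\ell=\Omega(\min\{d,\sqrt n\})$, so $k\ell=\Omega(\min\{d/\epsilon,\sqrt n\})$. \qed

\subsection*{Proof of Theorem~\ref{thm:strict}}
Part~1 combines Propositions~\ref{up:all} and \ref{low:all}. In part~2, the upper bound is Proposition~\ref{up:strict} when $d\le\sqrt n$. When $d>\sqrt n$, the minimum equals $n^2$ and the complete network suffices.

The lower bound is Proposition~\ref{low:strict} when $\epsilon\le1/16$. For larger $\epsilon$ the minimum is at most $4\min\{n^2,nd^2\}$, so the bound follows from Proposition~\ref{low:any} with $\rho=1/4$ and monotonicity in $\rho$. \qed

\subsection*{Proof of Theorem~\ref{thm:weak}}
The complete network and Proposition~\ref{up:weak} give the upper bound. The lower bound is Proposition~\ref{low:weak} when $\epsilon\le1/8$. For larger $\epsilon$ the minimum is at most $64\min\{n^2,nd^2\}$, and Proposition~\ref{low:any} with $\rho=1/4$ applies as before. \qed

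\end{document}
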